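# A Simple Proof of the Oracle Properties of Penalized Profile Likelihood under Corrected Kernel and Tail Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Chen, Tang, Gao and Shi (2014) state that a leave-one-out kernel likelihood with an adaptive lasso penalty has the oracle properties in linear regression. We show that this theorem is false as printed, and we give an elementary proof of a corrected version with the same conclusions. The correction asks for a positive, unimodal kernel that dominates its first two derivatives, such as the logistic kernel, and for error tails no heavier than Cauchy. Counterexamples show that neither requirement can simply be deleted. The tail requirement disappears if a vanishing constant is added to the density estimate. Our other assumptions, chiefly bounded predictors and finite Fisher information, follow from the original ones. The proof uses neither uniform consistency of density estimates nor U-statistic projections.

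*Key words:* adaptive lasso, bounded differences, Fisher information, oracle properties, profile likelihood

## 1. Introduction

Penalized likelihood can select the variables of a linear model and estimate their coefficients efficiently (Fan & Li, 2001; Zou, 2006), but it needs the error density. Chen *et al.* (2014) replaced that density by a leave-one-out kernel estimate computed from the residuals. Their main result, Theorem 3, asserts that the resulting adaptively penalized maximum profile likelihood (AMPL) estimator has the oracle properties. Their argument first treats the unpenalized (MPL) estimator, using a uniform convergence rate for kernel estimates and U-statistic projections. This description is based on their article; we have not seen its Supporting Information.

Related unpenalized estimators were studied by Wolsztynski *et al.* (2005), Yuan & De Gooijer (2007) and Yao & Zhao (2013). Two recent papers are closest to this one. Liu & Mu (2026) obtain efficiency of a profile estimator with dependent regressors. They assume a higher-order kernel and an error density that has at least seven derivatives and is bounded away from zero on its support. Xu *et al.* (2026) study the leave-one-out criterion, with a constant added inside the logarithm, in single-index models with Gaussian predictors and Gaussian-mixture errors.

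The theorem of Chen *et al.* cannot be proved as printed. Their assumptions allow a Gaussian kernel with Cauchy errors, and we show that both estimators can then be inconsistent. We prove all its conclusions, for the same estimators, bandwidths and tuning parameters, under two additional conditions:

- the kernel is a positive unimodal density with $|K'|+|K''|\le CK$;
- the errors satisfy $P(|\epsilon|>x)=O(1/x)$.

A second counterexample shows that $1/x$ cannot be replaced by $x^{-\nu}$ for any $\nu<1$. For the same kernels and a slightly modified criterion, the proof covers every error law that Chen *et al.* allow.

The simplification is to control the whole gradient of the criterion and never the density estimate uniformly. A counting argument shows that one observation has little influence on the gradient, so the gradient concentrates about its mean. That mean, and the gradient at the true parameter, both follow from a single mean-square calculation. Consistency, the rate and the limit law then come from one expansion. No limit of the Hessian and no order of the smoothing bias is needed.

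Several ingredients are borrowed. Mean-square estimation of the score under finite Fisher information goes back to Stone (1975) and Bickel (1982); Schick (1987) used the logistic kernel and a constant added to the denominator. Bounding the total weight given to one observation is an idea of Stone (1977). Singh & Póczos (2014), among others, applied bounded differences to kernel entropy estimates. Formula (5) below, and its use with conditionally centred predictors, appear in Xu *et al.* (2026). We treat the penalty as Zou (2006) does. The sensitivity to tails behind our counterexamples is known in bandwidth selection (Schuster & Gregory, 1981; Hall, 1987).

Section 2 defines the estimators, Section 3 states their properties, Section 4 gives the counterexamples and Section 5 discusses the scope of the results. Conditions, lemmas and all proofs are in the Appendix.

## 2. The penalized profile likelihood

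Let
$$y_i=X_i^\top\beta^*+\epsilon_i,\qquad i=1,\dots,n,$$
where $\beta^*\in\Theta\subset\mathbb R^p$, $p$ is fixed and the errors have density $f_0$. Put $\mathcal A=\{j:\beta_j^*\ne0\}$, $\Sigma=\operatorname{Var}X_1$ and $Z_i=X_i-EX_i$. For $t=\beta-\beta^*$, let
$$e_i=e_i(t)=\epsilon_i-Z_i^\top t.$$
The $e_i$ differ from the residuals $y_i-X_i^\top\beta$ by a common constant, so their differences are observable.

For a kernel $K$, a bandwidth $h=h_n$ and a constant $\rho=\rho_n\ge0$, write $K_h(u)=K(u/h)/h$ and
$$S_i=\rho+\frac1{n-1}\sum_{j\ne i}K_h(e_i-e_j),\qquad L_n(t)=\sum_{i=1}^n\log S_i.\tag{1}$$
Let $\hat\beta^{\rm MPL}$ be any maximizer of $L_n(\beta-\beta^*)$ over $\Theta$. Let $\hat\beta^{\rm AMPL}$ be any minimizer over $\Theta$ of
$$Q(\beta)=-L_n(\beta-\beta^*)+\sum_{j=1}^p\omega_j|\beta_j|,\qquad \omega_j=\lambda/|\hat\beta_j^{\rm MPL}|^2.\tag{2}$$
An infinite $\omega_j$ imposes the constraint $\beta_j=0$.

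For $\rho=0$ these are exactly the estimators of Chen *et al.*, since their divisor $n$ in place of $n-1$ changes $L_n$ only by a constant.

## 3. Asymptotic properties of the estimators

Conditions (C1)–(C5) are listed in the Appendix. The first three concern the design, the error density and the bandwidth, and follow from those of Chen *et al.* Condition (C4) is the kernel requirement. Condition (C5) asks that $\rho\to0$ and that either $P(|\epsilon_1|>x)=O(1/x)$ or $\rho\ge h^2$.

### 3.1. The gradient of the profile likelihood

Put
$$\psi_0=f_0'/f_0,\qquad I=E\psi_0(\epsilon_1)^2,\qquad W_n=-n^{-1/2}\sum_{i=1}^n\psi_0(\epsilon_i)Z_i.$$
By the central limit theorem, $W_n\to_dN(0,I\Sigma)$. Fix a closed ball $\mathcal B$ centred at $0$ that contains $\Theta-\beta^*$.

**Proposition 1.** *Under (C1)–(C5), there are a non-random function $\mu$ and a constant $c>0$ such that*
$$\mu(t)=I\Sigma t+o(|t|)\ \text{ as }t\to0,\qquad \int_0^1t^\top\mu(rt)\,dr\ge c|t|^2\ \text{ on }\mathcal B,\tag{3}$$
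*and*
$$\sup_{t\in\mathcal B}\frac{|\nabla L_n(t)-\sqrt n\,W_n+n\mu(t)|}{\sqrt n+n|t|}\to_p0.\tag{4}$$

### 3.2. The unpenalized estimator

**Theorem 1.** *Under (C1)–(C5), $\hat\beta^{\rm MPL}$ is consistent and*
$$\sqrt n(\hat\beta^{\rm MPL}-\beta^*)=(I\Sigma)^{-1}W_n+o_p(1)\to_dN\{0,(I\Sigma)^{-1}\}.$$

### 3.3. The adaptively penalized estimator

**Theorem 2.** *(Oracle properties) Suppose that (C1)–(C5) hold, $\lambda/\sqrt n\to0$ and $\sqrt n\lambda\to\infty$. Then*

(a) $P(\{j:\hat\beta_j^{\rm AMPL}\ne0\}=\mathcal A)\to1$;

(b) $\sqrt n(\hat\beta^{\rm AMPL}_{\mathcal A}-\beta^*_{\mathcal A})=(I\Sigma_{\mathcal{AA}})^{-1}W_{n,\mathcal A}+o_p(1)\to_dN\{0,(I\Sigma_{\mathcal{AA}})^{-1}\}$.

By Theorem 1, the MPL estimator of the true submodel has the expansion in (b) as well. The covariance is the one claimed by Chen *et al.*, because their constant $a$ equals $1/I$ (Remark 2).

*Remark 1.* The logistic kernel satisfies (C4). So does a Gaussian kernel mixed with any fixed positive proportion of the logistic kernel. With such a kernel, one may take $\rho=0$ for normal, logistic, Cauchy and Student $t_\nu$ errors with $\nu\ge1$.

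## 4. Two counterexamples

**Proposition 2.** *Let $X_1$ be uniform on $[-1,1]^2$, $\beta^*=(2,0)^\top$, $\Theta=[1,3]\times[-1,1]$, $\rho=0$ and $h=n^{-1/5}\log n$. Suppose that either*

(i) *$K$ is Gaussian and the errors are standard Cauchy, or*

(ii) *$K$ is logistic and the errors are $t_\nu$ with $1/4\le\nu<1$.*

*Then conditions (a)–(e) of Chen et al. hold, but neither estimator is $\sqrt n$-consistent, whatever the choice of $\lambda>0$. In case (i), neither is consistent. The same is true of every sequence of local optimizers.*

The two oracle properties together imply $\sqrt n$-consistency, so each case refutes the printed theorem. Among our conditions, case (i) violates only (C4) and case (ii) violates only (C5).

## 5. Concluding remarks

For kernels satisfying (C4), the original estimator has the oracle properties under the original assumptions whenever the error tails are at most Cauchy. Taking $\rho=h^2$ removes the tail restriction. The original requirements that $nh^8\to0$, that the predictors have a density and that $f_0$ be twice differentiable are not needed.

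Condition (C4) cannot be omitted, but we do not claim that it is necessary for every error law. In particular, we do not settle the case of light-tailed errors with a purely Gaussian, compactly supported or signed kernel.

## Appendix

**Conditions.**

(C1) The pairs $(X_i,\epsilon_i)$ are independent and identically distributed. The vector $X_1$ is bounded and independent of $\epsilon_1$, and $\Sigma$ is positive definite. The set $\Theta$ is compact, with $\beta^*$ in its interior.

(C2) $f_0$ is absolutely continuous, $I<\infty$ and $E|\log f_0(\epsilon_1)|<\infty$.

(C3) $h\to0$ and $nh^5/(\log n)^2\to\infty$.

(C4) $K$ is a positive, even, twice continuously differentiable probability density with finite variance. It is non-increasing on $[0,\infty)$, and $|K'|+|K''|\le CK$.

(C5) $\rho\to0$, and either $P(|\epsilon_1|>x)=O(1/x)$ as $x\to\infty$, or $\rho\ge h^2$.

*Remark 2.* Conditions (a), (d) and (e) of Chen *et al.* give (C1) and (C3). Their condition (c) gives $f_0\in C^2$, $E|\log f_0(\epsilon_1)|<\infty$ and integrability of the Hessian at $t=0$ of $\log f_t\{e_1(t)\}$, where $f_t$ is the density of $e_1(t)$. That Hessian is
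$$(f_0''/f_0)(\epsilon_1)\,(\Sigma+Z_1Z_1^\top)-\psi_0(\epsilon_1)^2Z_1Z_1^\top.$$
Their $X_1$ has a density, so by Fubini's theorem the trace is integrable in $\epsilon_1$ for two different values of $|Z_1|$. Hence $\psi_0(\epsilon_1)^2$ and $(f_0''/f_0)(\epsilon_1)$ are separately integrable, and (C2) follows. Also $f_0',f_0''\in L^1$, so $\int f_0'=\int f_0''=0$. Their constants therefore reduce to $\Gamma=-I\Sigma$ and $a=1/I$.

**Notation and tools.** Positive constants $c,C$ do not depend on $n$ or $t\in\mathcal B$, and $n$ is large. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and set $0/0=0$. Let
$$f_t(u)=Ef_0(u+Z_1^\top t),\qquad \psi_t=f_t'/f_t,\qquad \xi_t=f_t'/\sqrt{f_t}.$$
Under (C2), $f_0'\in L^1$, so $f_0$ is uniformly continuous and vanishes at infinity. Moreover, $s=\sqrt{f_0}$ is locally absolutely continuous with $s'=\xi_0/2\in L^2$, as one sees by letting $\kappa\downarrow0$ in $\sqrt{f_0+\kappa}$.

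We use two classical inequalities.

- *Hardy's inequality* (Hardy *et al.*, 1952). For $\varphi\ge0$, $\int_0^\infty(\int_z^\infty\varphi)^2dz\le4\int_0^\infty z^2\varphi(z)^2dz$.
- *McDiarmid's inequality* (McDiarmid, 1989). If a real function $F$ of $n$ independent variables changes by at most $d$ when one variable is changed, then $P(|F-EF|>x)\le2\exp\{-2x^2/(nd^2)\}$.

Differentiating (1) gives
$$\nabla L_n(t)=-\sum_iD_i(t)Z_i,\qquad D_i=\frac1{n-1}\sum_{j\ne i}K_h'(e_i-e_j)\Big(\frac1{S_i}+\frac1{S_j}\Big).\tag{5}$$
Define $w_{ij}=K_h(e_i-e_j)/\{(n-1)S_i\}$ for $i\ne j$, and $w_{ii}=0$. For every sample,
$$\sum_jw_{ij}\le1,\qquad \sum_iw_{ij}\le2(1+\log n).\tag{6}$$
The first bound is immediate. For the second, fix $j$ and list the other points $e_i\ge e_j$ in increasing order. The $k$th of them has at least $k$ other points within distance $e_i-e_j$. Since $K$ is unimodal, its weight $w_{ij}$ is at most $1/k$. The same argument applies to the left of $e_j$.

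**Lemma 1.** *Under (C1), (C3) and (C4), with probability tending to one,*
$$|\nabla L_n(t)-\nabla L_n(0)-E\nabla L_n(t)|\le1+n|t|/\log n\quad\text{for all }t\in\mathcal B.$$

*Proof.* We have $\nabla^2\log S_i=\bar B_i-\bar A_i\bar A_i^\top$, where $\bar A_i=\sum_jw_{ij}A_{ij}$, $\bar B_i=\sum_jw_{ij}B_{ij}$ and
$$A_{ij}=\frac{K_h'}{K_h}(e_i-e_j)(Z_j-Z_i),\qquad B_{ij}=\frac{K_h''}{K_h}(e_i-e_j)(Z_j-Z_i)(Z_j-Z_i)^\top.$$
Here $|A_{ij}|\le C/h$ and $|B_{ij}|\le C/h^2$. For $k\ne i$, write $\bar A_i=(1-w_{ik})\bar A_i^{(k)}+w_{ik}A_{ik}$. Then $|\bar A_i^{(k)}|\le C/h$, and $\bar A_i^{(k)}$ does not involve observation $k$. Decompose $\bar B_i$ in the same way. By (6), $\nabla^2L_n$ lies within
$$Ch^{-2}\Big(1+\sum_iw_{ik}\Big)\le Ch^{-2}\log n$$
of a matrix that does not involve observation $k$.

Changing one observation therefore changes $U(t)=\nabla L_n(t)-\nabla L_n(0)$ by at most $C|t|h^{-2}\log n$. McDiarmid's inequality, applied to each coordinate, gives
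$$P\{|U(t)-EU(t)|>n|t|/\log n\}\le2p\exp\{-cnh^4/(\log n)^4\}.$$
As $nh^4\ge n^{1/5}$, the sum of these bounds over an $n^{-2}$-net of $\mathcal B$ with $O(n^{2p})$ points tends to zero. Both $U$ and $EU$ are Lipschitz with constant $Cn/h^2=o(n^2)$, which extends the estimate to $\mathcal B$. Finally, $E\nabla L_n(0)=0$, because the $D_i(0)$ are bounded and depend only on the errors. □

The next three lemmas concern only non-random functions.

**Lemma 2.** *Let $F_n\to F$, $G_n\to G$ and $H_n\to H$ in $L^1(\mathbb R)$, with $G_n,H_n\ge0$ and $F_n^2\le G_nH_n$. If $H=0$ almost everywhere on $\{G=0\}$, then $F_n/\sqrt{G_n}\to F/\sqrt G$ in $L^2$.*

*Proof.* Every subsequence has a further one along which the three sequences converge almost everywhere. The quotients then converge almost everywhere too; on $\{G=0\}$ they are bounded by $\sqrt{H_n}\to0$. The squared difference is at most $2(H_n+H)$, which converges in $L^1$. Apply the generalized dominated convergence theorem. □

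**Lemma 3.** *Assume (C1), (C2) and (C4). Let $t_n\to t$, $h\to0$, $g=f_{t_n}$ and $\bar g=K_h*g$. Then $\|\xi_t\|^2\le I$ and, in $L^2$,*
$$\frac{g'}{\sqrt g}\to\xi_t,\qquad \frac{\bar g'}{\sqrt{\bar g}}\to\xi_t,\qquad \frac{\bar g-g}{h\sqrt{\bar g}}\to0.$$

*Proof.* By Cauchy–Schwarz, $g'^2\le g\,E\xi_0^2(\cdot+Z_1^\top t_n)$. Translation is continuous in $L^1$, and $E\xi_0^2(\cdot+Z_1^\top t)$ vanishes where $f_t$ does. Lemma 2 gives the first limit, and integrating the inequality gives $\|\xi_t\|^2\le I$.

Suppose that $\int J^2/K<\infty$, and put $J_h(u)=J(u/h)/h$. Then $J\in L^1$ and, by Cauchy–Schwarz,
$$(J_h*g')^2\le\bar g\cdot\{(J^2/K)_h*(g'^2/g)\}.$$
In $L^1$, we have $J_h*g'\to(\int J)f_t'$ and $\bar g\to f_t$, while the factor in braces tends to $(\int J^2/K)\xi_t^2$. Thus Lemma 2 gives $(J_h*g')/\sqrt{\bar g}\to(\int J)\xi_t$.

The choice $J=K$ yields the second limit. For the third, take $J(z)=\int_{-\infty}^zK-1_{\{z>0\}}$. This function is odd, and $\bar g-g=hJ_h*g'$. For $z>0$, monotonicity of $K$ gives $|J(z)|/\sqrt{K(z)}\le\int_z^\infty\sqrt K$. Hence $\int J^2/K<\infty$ by Hardy's inequality. □

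Now define
$$b_t(u)=E\{Z_1f_0(u+Z_1^\top t)\},\qquad v_t=b_t/\sqrt{f_t},\qquad \mu(t)=\int\xi_tv_t.$$

**Lemma 4.** *Under (C1) and (C2), $\|v_t\|\le C|t|$ and (3) holds.*

*Proof.* Put $s_k=s(\cdot+Z_k^\top t)$ for $k=1,2$. Since $b_t=E\{Z_1(s_1^2-s_2^2)\}$, Cauchy–Schwarz gives
$$|b_t|^2\le Cf_t\,E(s_1-s_2)^2.$$
As $s'\in L^2$, we have $\|s_1-s_2\|\le C|t|$, and so $\|v_t\|\le C|t|$.

Also $s_1-s_2=(Z_1-Z_2)^\top t\,s'+o(|t|)$ in $L^2$, uniformly in $Z_1,Z_2$. If $t\to0$ with $t/|t|\to\theta$, it follows that, in $L^1$,
$$b_t/|t|\to\Sigma\theta f_0',\qquad E(s_1-s_2)^2/|t|^2\to2(\theta^\top\Sigma\theta)s'^2.$$
Lemma 2 gives $v_t/|t|\to\Sigma\theta\,\xi_0$. The first limit in Lemma 3, which does not involve $K$, gives $\xi_t\to\xi_0$. This proves the first part of (3).

For the second part, let $\Phi(x)=x\log(x+\kappa)$ with $\kappa>0$. Then $x\Phi''(x)=1-\kappa^2/(x+\kappa)^2\in[0,1]$. Since $\partial_rf_{rt}=t^\top b_{rt}'$ and $b_{rt}$ vanishes at infinity, integration by parts gives
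$$\int\Phi(f_0)-\int\Phi(f_t)=\int_0^1\!\!\int f_{rt}\Phi''(f_{rt})\,\xi_{rt}\,t^\top v_{rt}\,du\,dr.$$
Let $\kappa\downarrow0$, using monotone convergence on the left and dominated convergence on the right. We obtain
$$\begin{aligned}\int_0^1t^\top\mu(rt)\,dr&=\int f_0\log f_0-\int f_t\log f_t=E\int s_1^2\log\frac{s_1^2}{f_t}\\&\ge E\|s_1-\sqrt{f_t}\|^2\ge\tfrac14E\|s_1-s_2\|^2,\end{aligned}$$
where the first inequality uses $\log x\le2(\sqrt x-1)$. The last expression is continuous in $t$. It is positive for $t\ne0$, since $Z_1^\top t$ is not constant and a density cannot be periodic. This proves the second part of (3) outside any neighbourhood of $0$. Near $0$ it follows from the first part. □

**Lemma 5.** *Under (C1)–(C5), $\sup_{t\in\mathcal B}E[D_1(t)-\psi_t\{e_1(t)\}]^2\to0$.*

*Proof.* By compactness, it suffices to work along a sequence $t_n\to t$. With $g$ and $\bar g$ as in Lemma 3, the variables $e_i=e_i(t_n)$ are independent with density $g$. Set
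$$\delta=\frac1{(n-1)h},\qquad\kappa=\rho+\delta,\qquad q=\frac1{\bar g+\kappa},\qquad\eta=h^{-2}\delta\,Eq(e_1).$$

We first check that $\eta\log n\to0$. If $\rho\ge h^2$, then $\eta\le C/(nh^5)$. Otherwise we use the tail bound. On any interval $V$ of length $h$, we have $\bar g\ge K(1)h^{-1}\int_Vg$, so $\int_Vgq\le h/K(1)$. With $x=\delta^{-1/2}$, this gives
$$\delta Eq(e_1)\le C\delta x+P(|e_1|>x)\le C\sqrt\delta,$$
and $\eta\le C(nh^5)^{-1/2}$. In both cases (C3) gives the claim.

*Step 1: the denominators.* Let $\tilde D_i$ be $D_i$ with every $1/S_j$, including $1/S_i$, replaced by $q(e_j)$. Put $R_j=1-S_jq(e_j)$. Given $e_1$, the variable $S_1$ has mean $\rho+\bar g(e_1)$ and variance at most $C\delta\bar g(e_1)$. Hence
$$ER_1^2\le E[q(e_1)^2\{\delta^2+C\delta\bar g(e_1)\}]\le Ch^2\eta.$$
Since $1/S_j-q(e_j)=R_j/S_j$,
$$|D_i-\tilde D_i|\le Ch^{-1}\Big(|R_i|+\sum_jw_{ji}|R_j|\Big).$$
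By Cauchy–Schwarz and (6), $\sum_i(\sum_jw_{ji}|R_j|)^2\le C\log n\sum_jR_j^2$. Exchangeability now gives $E(D_1-\tilde D_1)^2\le C\eta\log n\to0$.

*Step 2: the variance.* Given $e_1$, the variable $\tilde D_1$ is an average of $n-1$ independent terms. By symmetry in $e_1,e_2$ and the bound $K_h'^2\le Ch^{-3}K_h$,
$$E\operatorname{Var}(\tilde D_1\mid e_1)\le\frac4{n-1}E\{K_h'(e_1-e_2)^2q(e_1)^2\}\le C\eta\to0.$$

*Step 3: the mean.* The conditional mean of $\tilde D_1$ is the value at $e_1$ of $\bar g'q+K_h'*(gq)$. Put
$$\chi=\frac{g-\bar g}{h\sqrt{\bar g}},\qquad \zeta=\kappa q\,\frac{\bar g'}{\sqrt{\bar g}}.$$
Lemma 3 gives $\|\chi\|\to0$. It also gives $\|\zeta\|\to0$, because $0\le\kappa q\le1$ and $\kappa q\to0$ pointwise on $\{f_t>0\}$.

For the first term, $|\bar g'q|\le C/h$, so
$$|\bar g'q\sqrt g-(\bar g'/\sqrt{\bar g}-\zeta)|=|\bar g'q|\,|\sqrt g-\sqrt{\bar g}|\le C|\chi|.$$
By Lemma 3, $\int(\bar g'q-g'/g)^2g\to0$.

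For the second term, $(\bar gq)'=\kappa\bar g'q^2$, so
$$|K_h'*(gq)|=|K_h'*\{(g-\bar g)q\}+K_h*(\kappa\bar g'q^2)|\le CK_h*\frac{|\chi|+|\zeta|}{\sqrt{\bar g}}.$$
Jensen's inequality gives $\int(K_h*\varphi)^2g\le\int\varphi^2\bar g$ for any $\varphi\ge0$. Therefore $\int\{K_h'*(gq)\}^2g\le C(\|\chi\|^2+\|\zeta\|^2)\to0$. □

***Proof of Proposition 1.*** Lemma 4 gives (3). At $t=0$, the $Z_i$ are centred, mutually independent and independent of the errors. By (5) and Lemma 5,
$$E|\nabla L_n(0)-\sqrt n\,W_n|^2=n\operatorname{tr}(\Sigma)\,E\{D_1(0)-\psi_0(\epsilon_1)\}^2=o(n).$$
For general $t$, $E(Z_1\mid e_1,\dots,e_n)=m_t(e_1)$, where $m_t=b_t/f_t$. We have $E|m_t(e_1)|^2=\|v_t\|^2\le C|t|^2$ and $E\{\psi_t(e_1)m_t(e_1)\}=\mu(t)$. Cauchy–Schwarz and Lemma 5 then give, uniformly on $\mathcal B$,
$$|E\nabla L_n(t)+n\mu(t)|=n\,\big|E[\{D_1-\psi_t(e_1)\}m_t(e_1)]\big|\le o(1)\,n|t|.$$
These two estimates and Lemma 1 prove (4). □

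***Proof of Theorem 1.*** Integrate (4) along the segment from $0$ to $t$ and use (3). Uniformly on $\mathcal B$,
$$L_n(t)-L_n(0)\le O_p(\sqrt n)|t|-\{c-o_p(1)\}n|t|^2.\tag{7}$$
For any random $t_n=O_p(n^{-1/2})$, (3) and (4) also give
$$n^{-1/2}\nabla L_n(t_n)=W_n-I\Sigma\sqrt n\,t_n+o_p(1).\tag{8}$$
At $\hat t=\hat\beta^{\rm MPL}-\beta^*$ the left side of (7) is non-negative, so $\hat t=O_p(n^{-1/2})$. With probability tending to one, the maximizer is therefore interior and $\nabla L_n(\hat t)=0$. Apply (8). □

***Proof of Theorem 2.*** By Theorem 1, $\omega_j=o_p(\sqrt n)$ for $j\in\mathcal A$, whereas
$$\omega_j/\sqrt n=\sqrt n\lambda/(\sqrt n\hat\beta_j^{\rm MPL})^2\to_p\infty\qquad(j\notin\mathcal A).$$
Let $\tilde t=\hat\beta^{\rm AMPL}-\beta^*$. From $Q(\hat\beta^{\rm AMPL})\le Q(\beta^*)$ we get
$$L_n(\tilde t)-L_n(0)\ge-\sum_{j\in\mathcal A}\omega_j|\tilde t_j|\ge-o_p(\sqrt n)|\tilde t|.$$
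Hence $\tilde t=O_p(n^{-1/2})$ by (7), and $\nabla L_n(\tilde t)=O_p(\sqrt n)$ by (8).

With probability tending to one, the minimizer is interior and its coordinates in $\mathcal A$ are non-zero. Each non-zero coordinate $j$ then satisfies $|\partial_jL_n(\tilde t)|=\omega_j$. For $j\notin\mathcal A$, this equality has probability tending to zero, which proves (a). For $j\in\mathcal A$, it gives $\partial_jL_n(\tilde t)=o_p(\sqrt n)$. Substituting this and $\tilde t_{\mathcal A^c}=0$ into (8) proves (b). □

***Proof of Proposition 2.*** We first check the conditions of Chen *et al.* The design and bandwidth satisfy (a), (d) and (e). Both kernels are smooth, even and exponentially decaying together with their derivatives, so (b) holds. A Student density is smooth and positive, with $|f_0'|+|f_0''|\le Cf_0$ and $|\log f_0(u)|\le C\log(2+|u|)$. These bounds and the calculation in Remark 2 give (c).

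Here $Z_i=X_i=(x_{i1},x_{i2})^\top$, and the penalty increases with $\beta_1$ on $\Theta$. So an open subset of $\Theta-\beta^*$ on which $\partial_1L_n<0$ contains no local optimizer of either criterion. We shall find such neighbourhoods of $0$.

Let $d_i=\min_{j\ne i}|e_i-e_j|$. Both kernels satisfy $K(y)/K(x)\le4e^{x-y}$ for $0\le x\le y$. Hence
$$w_{ij}\le4\exp\{-(|e_i-e_j|-d_i)/h\},\qquad \sum_jw_{ij}|e_i-e_j|\le d_i+5h\log n.\tag{9}$$
The second bound follows from the first by splitting the sum at $|e_i-e_j|=d_i+h\log n$. Note that $\sum_jw_{ij}=1$, since $\rho=0$.

*Case (i).* For the Gaussian kernel,
$$h^2\partial_1L_n(t)=\sum_{i,j}w_{ij}(e_i-e_j)(x_{i1}-x_{j1}).$$
Consider the event that, for some $k\ne l$,
$$\epsilon_k>100n,\qquad \epsilon_l\in[2n,3n],\qquad x_{k1}-x_{l1}\le-1,\qquad |\epsilon_i|\le n\ \ (i\ne k,l).$$
Its probability is at least $n(n-1)(c/n)^2(1-C/n)^{n-2}$, which is bounded away from zero.

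On this event, the following bounds hold for all $t\in\Theta-\beta^*$. The points $e_i$ with $i\ne k$ have range at most $4n+4$, so $\sum_{i\ne k}d_i\le8n+8$. By (9), the terms with $i\ne k$ contribute at most $17n$. For $j\ne k,l$, we have $w_{kj}\le4e^{-(n-4)/h}$ and $0<e_k-e_j\le2(e_k-e_l)$. The terms with $i=k$ thus contribute at most $-\{1-o(1)\}(e_k-e_l)\le-90n$. Hence $\partial_1L_n<0$ throughout $\Theta-\beta^*$, which rules out consistency.

*Case (ii).* We show that the gradient at $0$ is much larger than its variation over an $n^{-1/2}$-neighbourhood.

For Student errors, $f_t\asymp f_0$, $|f_t'|\le Cf_t$ and $|b_t|+|b_t'|\le C|t|f_0$. Hence $|m_t|+|m_t'|\le C|t|$. Conditioning on the $e_i$ in (5) and symmetrizing gives
$$E\nabla L_n(t)=-E\sum_{i,j}w_{ij}\frac{K_h'}{K_h}(e_i-e_j)\{m_t(e_i)-m_t(e_j)\}.$$
By (9), its norm is at most $C|t|h^{-1}E\sum_i\{\min(1,d_i)+h\log n\}$. Moreover,
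$$\sum_i\min(1,d_i)\le\#\{i:|e_i|>n^{4/5}\}+4n^{4/5}+1,$$
and the right side has mean $O(n^{4/5})$ because $\nu\ge1/4$. Thus $|E\nabla L_n(t)|\le Cn|t|\log n$. Lemma 1 now gives, for each fixed $R$,
$$\sup_{|t|\le R/\sqrt n}|\nabla L_n(t)-\nabla L_n(0)|=O_p(\sqrt n\log n).\tag{10}$$

Take $t=0$ and $\tau=3h\log n$. Call $i$ *exposed* if the window $[\epsilon_i-2h,\epsilon_i+\tau+h]$ contains exactly three other errors: one in its first subinterval of length $h$, and two in its last. Suppose that $i$ is exposed and $\epsilon_j>\epsilon_i$. Then $\epsilon_j-\epsilon_i$ exceeds both $d_i$ and $d_j$ by at least $\tau-2h$, so $w_{ij}+w_{ji}\le Cn^{-3}$ by (9). All errors to the left of $\epsilon_i$ are at distance at least $h$ from it. Therefore
$$hD_i=-\sum_j(w_{ij}+w_{ji})\tanh\frac{\epsilon_i-\epsilon_j}{2h}\le-\tanh\tfrac12+O(n^{-2}).$$

Let $N$ count the exposed indices, and put $x=(n\tau)^{1/(1+\nu)}$. If $\epsilon_1\in[x,2x]$, then $f_0\asymp1/(n\tau)$ on its window, and the conditional probability that index $1$ is exposed is at least $c(h/\tau)^3$. Since $\nu<1$, there is $\gamma>0$ with
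$$EN\ge cn\,x^{-\nu}(\log n)^{-3}\ge n^{3/5+\gamma}.$$
A point lies in the windows of at most eight exposed indices, namely among the four nearest errors on each side. Changing one error therefore changes $N$ by a bounded amount, and McDiarmid's inequality gives $N=EN+O_p(\sqrt n)$. So, with probability tending to one,
$$\sigma^2:=\tfrac13\sum_iD_i^2\ge cN/h^2\ge n^{1+\gamma/2}.$$

Given the errors, $Y=\partial_1L_n(0)=-\sum_iD_ix_{i1}$ is symmetric, with variance $\sigma^2$ and fourth moment at most $3\sigma^4$. Conditionally on the errors, Cauchy–Schwarz gives
$$\tfrac34\sigma^2\le E\big(Y^21_{\{|Y|>\sigma/2\}}\big)\le\sqrt3\,\sigma^2P(|Y|>\sigma/2)^{1/2},$$
so $P(Y<-\sigma/2)\ge3/32$. By (10), for every $R$, we have $\partial_1L_n<0$ on $\{|t|\le R/\sqrt n\}$ with probability at least $3/32-o(1)$. This rules out $\sqrt n$-consistency. □
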